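\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath,mathrsfs,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\Z}{\mathcal Z}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\Past}{\mathscr A}
\newcommand{\Fut}{\mathscr B}
\newcommand{\Reg}{\mathscr R}
\newcommand{\Probs}{\mathscr P}
\newcommand{\D}{\mathcal D}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{A Geometric View of Online Learnability through Flat Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the online convex games with bounded loss that admit sublinear regret. Abernethy, Agarwal, Bartlett and Rakhlin showed that regret is small when the minimum expected loss $\Phi$, a concave functional on distributions, is flat in total variation. We prove a converse: regret is sublinear if and only if, for every $\epsilon$, the functional $\Phi$ is within $\epsilon$ of a concave functional that is linear up to relative error $\epsilon$ below some fixed scale. No symmetry, Lipschitz condition, uniform convergence or bound on the dimension is assumed. It follows that in every learnable game the loss can be bounded above by a proper scoring rule on which Follow the Leader is uniformly stable and has long-run average regret at most $\epsilon$ in the original game. The proof uses minimax duality to turn any obstruction to flattening into an observer who receives weak signals and may forget them. We show that such an observer gains almost nothing. An example shows that flatness cannot be required to be quadratic, or to have any other modulus prescribed in advance.
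\end{abstract}

\section{Introduction}

Much of what is known about adversarial online learning comes from two ideas. The first is duality, which expresses the optimal regret through a stochastic process. The second is smoothing. Exponential weights, regularized leaders and perturbed leaders all replace the loss of the best action, viewed as a function of the data, by a smoother concave potential, and then follow its gradient \cite{ALST}. Duality applies to essentially every game, while a suitable potential is usually found by hand.

Abernethy, Agarwal, Bartlett and Rakhlin \cite{AABR} connected duality with smoothness. They wrote the optimal regret as a gap in Jensen's inequality for the minimum expected loss $\Phi$, and proposed that the curvature of $\Phi$ governs regret. In particular, they proved that a flat $\Phi$ gives logarithmic regret. The curvature of $\Phi$ itself, however, does not decide whether learning is possible. There are corners both for two experts, where the regret is of order $\sqrt T$, and for thresholds on an interval, where it is linear. One is led to ask whether the corners can be rounded off in exactly those games that can be learned.

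For linear games on centrally symmetric sets, the answer comes from Banach space theory. Building on the renorming theorems of Enflo \cite{Enflo} and Pisier \cite{Pisier}, Sridharan and Tewari \cite{ST} and Srebro, Sridharan and Tewari \cite{SST} constructed a uniformly convex regularizer from any polynomial regret bound. Gatmiry, Schneider and Jegelka \cite{GSJ} removed a logarithmic factor, and named the removal of symmetry as an open direction. Symmetry is a serious restriction. Every game is linear in the player's mixed strategy, but allowing the adversary to reverse the sign of a loss can make an easy game unlearnable. The symmetric theory describes sequential uniform convergence \cite{RST}, which general learnable games need not have.

For general losses there is a combinatorial characterization, due to Raman, Subedi and Tewari \cite{RamST}, and there are generic algorithms that solve a minimax problem for a value function in each round \cite{RSS,FRS}. Neither provides a smooth concave potential. The question is also tied to stability. Shalev-Shwartz, Shamir, Srebro and Sridharan \cite{SSSS} proved that stable approximate empirical minimization characterizes statistical learnability. Ross and Bagnell \cite{RB} proved that stable regularized minimization suffices for online learnability, showed that it is necessary for binary classification, and suggested that it might be necessary in general; see also \cite{SJT}.

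In this paper, we show that the corners can always be rounded off. A bounded game has sublinear regret if and only if $\Phi$ can be approximated uniformly by concave functionals that are flat at a small scale. That scale depends only on the accuracy and on the regret bound. Consequently, a stable \emph{exact} empirical minimizer is necessary and sufficient for online learnability, provided that it may minimize an upper bound on the loss. The theorem concerns learnability and not rates. The scale given by our proof is extremely small, and we do not claim that the resulting algorithm is close to minimax optimal.

Let $\Z$ be any set of outcomes, and let $\F$ be a compact convex set of actions. The loss $\ell:\Z\times\F\to[0,1]$ is convex and continuous in its second argument, and we abbreviate $\ell(z,f)$ to $f(z)$. A nonconvex loss is covered by taking $\F$ to be the closed convex hull of its loss functions in $[0,1]^{\Z}$.

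\begin{center}
\fbox{\begin{minipage}{.9\columnwidth}
{\bf The Game.} In each round $t=1,\dots,T$:
\begin{itemize}\setlength{\itemsep}{-1pt}
\item the player selects an action $f_t\in\F$;
\item the adversary reveals an outcome $z_t\in\Z$, and the player pays $f_t(z_t)$.
\end{itemize}
\end{minipage}}
\end{center}

The regret is $\sum_t f_t(z_t)-\min_{f\in\F}\sum_t f(z_t)$, and $\Reg_T$ denotes its minimax value. The game is \emph{learnable} if $\Reg_T/T\to0$. As in \cite{AABR}, the player and the comparator use the same set $\F$, and our proof relies on this. Let $\Probs$ be the set of finitely supported distributions on $\Z$. We write $\|\cdot\|$ for the $\ell_1$ norm, $\one_z$ for a point mass, and $\la v,p\ra=\sum_z v(z)p(z)$. Finally,
\[
\Phi(p)=\min_{f\in\F}\la f,p\ra,\qquad \hat P_t=\frac1t\sum_{s=1}^t\one_{z_s},
\]
with $\hat P_0\in\Probs$ arbitrary.

\section{Flat Approximations of $\Phi$}

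A family of functions $v_p:\Z\to\R$, indexed by $p\in\Probs$, is a \emph{proper scoring rule} if $\la v_p,q\ra\ge\la v_q,q\ra$ for all $p,q$. The functional $\Gamma(p)=\la v_p,p\ra$ is then concave, $v_p$ is a supergradient at $p$, and
\[
\D(q,p)=\la v_p,q\ra-\Gamma(q)\ge0
\]
is the associated Bregman divergence (see \cite{GR}).

\begin{definition}
A functional $\Gamma$ on $\Probs$ is \emph{$(\epsilon,\delta)$-flat} if it arises from a proper scoring rule for which
\[
\D(q,p)\le\epsilon\|q-p\|\qquad\text{whenever }\|q-p\|\le\delta .
\]
\end{definition}

The $\alpha$-flat functionals of \cite{AABR} satisfy $\D(q,p)\le\alpha\|q-p\|^2$, and so they are $(\epsilon,\epsilon/\alpha)$-flat for every $\epsilon$. Section~\ref{sec:lower} shows why the weaker notion is needed.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{enumerate}
\item[(a)] The game is learnable.
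\item[(b)] For every $\epsilon>0$ there are $\delta>0$ and an $(\epsilon,\delta)$-flat functional $\Gamma$ with $\Phi\le\Gamma\le\Phi+\epsilon$.
\item[(c)] For every $\epsilon>0$ there are a constant $C$, a proper scoring rule $(v_p)$, and actions $f_p\in\F$ with $f_p\le v_p\le C$ pointwise, such that for all $T$ and all sequences of outcomes,
\[
\sum_{t=1}^T v_{\hat P_{t-1}}(z_t)\le\min_{f\in\F}\sum_{t=1}^Tf(z_t)+\epsilon T+C,
\]
and $\sup_z|v_p(z)-v_q(z)|\le\epsilon$ whenever $\|p-q\|\le1/C$.
\end{enumerate}
Moreover, if $\Reg_T/T\le\rho(T)$ for a function $\rho$ tending to zero, then $\delta$ and $C$ can be chosen to depend only on $\epsilon$ and $\rho$.
\end{theorem}

By properness, $v_{\hat P_{t-1}}$ has the least cumulative loss on $z_1,\dots,z_{t-1}$ among all the $v_p$. The algorithm in (c) is therefore Follow the Leader over a class of pessimistic loss functions. It uses neither the horizon, nor the round number, nor the order of the data.

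The difficulty in (b) is to have flatness and concavity together. The smooth functional $p\mapsto\E\Phi(\hat P_n)$, obtained from i.i.d.\ samples, approximates $\Phi$ even for thresholds, but it need not be concave. In a Banach space one preserves concavity by smoothing with translations. On the simplex, a translation that is allowed at one point may create negative mass at another.

We use the minimax theorem in the following form \cite[Theorem 7.1]{CBL}.

\begin{proposition}\label{prop:minimax}
Let $\mathcal X$ be compact and convex, and let $\mathcal Y$ be convex. If a bounded function $M(x,y)$ is convex and continuous in $x$ and concave in $y$, then $\inf_x\sup_yM(x,y)=\sup_y\inf_xM(x,y)$.
\end{proposition}

\section{First Reductions}

\subsection{Following the Leader}

Statement (c) implies (a), since the player can choose $f_{\hat P_{t-1}}$. The passage from (b) to (c) is a pathwise version of the telescoping argument in \cite{AABR}.

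\begin{proof}[Proof that (b) implies (c)]
Assume $\epsilon,\delta\le1$, so that $0\le\Gamma\le2$. For $r=(1-\frac\delta2)p+\frac\delta2\one_z$ we have
$\frac\delta2v_p(z)=\Gamma(r)+\D(r,p)-(1-\frac\delta2)\Gamma(p)\le3$. Also $v_p(z)\ge\Gamma(\one_z)$. Hence
\begin{equation}\label{eq:bounded}
0\le v_p\le6/\delta .
\end{equation}
For every $q$ we have $\min_f\la f-v_p,q\ra\le\Phi(q)-\Gamma(q)\le0$. Proposition~\ref{prop:minimax} and the compactness of $\F$ give an action $f_p\le v_p$.

The definition of $\D$ gives the identity
\[
v_{\hat P_{t-1}}(z_t)=t\Gamma(\hat P_t)-(t-1)\Gamma(\hat P_{t-1})+t\D(\hat P_t,\hat P_{t-1}).
\]
Since $\|\hat P_t-\hat P_{t-1}\|\le2/t$, the last term is at most $2\epsilon$ when $t>2/\delta$. Summing over these rounds, and using \eqref{eq:bounded} for the others,
\[
\sum_{t=1}^Tv_{\hat P_{t-1}}(z_t)\le T\Phi(\hat P_T)+3\epsilon T+12/\delta^2 .
\]
Finally, let $\|p-q\|\le\delta/2$ and $r=(1-\frac\delta4)p+\frac\delta4\one_z$. Then
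\[
\tfrac\delta4\big(v_q(z)-v_p(z)\big)=\D(r,q)-\D(r,p)-(1-\tfrac\delta4)\D(p,q)\in[-\epsilon\delta,\epsilon\delta].
\]
This proves (c) with $4\epsilon$ in place of $\epsilon$.
\end{proof}

\subsection{Applying the minimax theorem}

It remains to prove that (a) implies (b). We first identify what could prevent a flat approximation.

\begin{definition}
A \emph{$\delta$-chain of length $L$} consists of a finite Markov chain $s_0,\dots,s_L$, distributions $p_t=p_t(s_t)\in\Probs$, and increments $u_t=u_t(s_{t-1},s_t)$ with $p_{t-1}+u_t\in\Probs$, such that
\begin{align}
\E[u_t\mid s_{t-1}]&=0, & \E[p_{t-1}+u_t\mid s_t]&=p_t,\label{eq:chain1}\\
\|u_t\|&\le\delta, & \E\big[\|u_t\|\,\big|\,s_{t-1}\big]&\le1/L.\label{eq:chain2}
\end{align}
Its \emph{drop} is $\E\Phi(p_0)-\E\Phi(p_L)$.
\end{definition}

Think of $s_t$ as the memory of an observer, and of $p_t$ as its posterior on a hidden outcome. At each step a weak signal moves the posterior by $u_t$, and the observer then forgets part of what it knows. The drop is the value of the information gained. Forgetting matters because a signal that is weak for this observer may be strong for one who remembers everything.

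\begin{theorem}\label{thm:drop}
Suppose $\Reg_T/T\le\rho(T)\to0$. For every $\epsilon>0$ there is an integer $N$, depending only on $\epsilon$ and $\rho$, such that every $(1/N)$-chain whose length is a multiple of $N$ has drop at most $\epsilon$.
\end{theorem}

This is proved in Sections~\ref{sec:properties} and~\ref{sec:upper}. Together with the next lemma, it completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:duality}
If the conclusion of Theorem~\ref{thm:drop} holds for $N$ and $\epsilon\le1/2$, then there is a $(2\epsilon,1/N)$-flat functional between $\Phi$ and $\Phi+2\epsilon$.
\end{lemma}

\begin{proof}
Suppose first that $\Z$ is finite. We look for $G:\Probs\to\R$ with $|G-\Phi|\le\epsilon$ such that
\begin{align}
\E G(P)-G(\E P)&\le0,\label{eq:merge}\\
G(\E Q)-\E G(Q)&\le\epsilon\,\E\|Q-\E Q\|,\label{eq:split}
\end{align}
for all random distributions $P,Q$ taking finitely many values, with $\|Q-\E Q\|\le1/N$ always.

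Suppose there is none. The set $\{G:|G-\Phi|\le\epsilon\}$ is compact in the product topology, so finitely many constraints, given by some $P_i$ and $Q_j$, are already inconsistent. Let $S\subset\Probs$ be the finite set of points that they involve. By Proposition~\ref{prop:minimax}, one nonnegative combination of these constraints is violated by every such $G$. Call its weights $a_i,b_j$, and put
\[
\nu=\sum_ia_i\big(\mathrm{law}(P_i)-\one_{\E P_i}\big)+\sum_jb_j\big(\one_{\E Q_j}-\mathrm{law}(Q_j)\big),\qquad
\mu=\sum_jb_j\,\E\|Q_j-\E Q_j\|\,\one_{\E Q_j}.
\]
These are measures on $S$, the signed measure $\nu$ has total mass zero, and $\la G,\nu\ra>\epsilon\|\mu\|$. Minimizing over $G$ gives $\la\Phi,\nu\ra>\epsilon(\|\mu\|+\|\nu\|)$. In particular $\nu\ne0$, and we rescale so that $\|\mu\|+\|\nu\|=1$.

Let $L$ be a large multiple of $N$, and define probability measures on $S$ by
\[
\pi_t=\mu+\tfrac12\|\nu\|\,\mathrm{Unif}(S)+(1-t/L)\nu^++(t/L)\nu^- .
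\]
Let the pair $(s_{t-1},s_t)$ be a copy of $(P_i,\E P_i)$ with probability $a_i/L$, and a copy of $(\E Q_j,Q_j)$ with probability $b_j/L$. Call the second kind of move a split. Put the remaining mass on the diagonal so that $s_{t-1}$ has law $\pi_{t-1}$. The uniform term makes this possible for large $L$. Then $s_t$ has law $\pi_{t-1}-\nu/L=\pi_t$, so these pairs define a Markov chain. Set
\[
p_t=s_t,\qquad u_t=\E\big[(s_t-s_{t-1})\one\{\text{split}\}\,\big|\,s_{t-1},s_t\big].
\]
A split has mean zero given its start, and every other move has mean zero given its end. This gives \eqref{eq:chain1}. Also $p_{t-1}+u_t$ lies between $s_{t-1}$ and $s_t$, and \eqref{eq:chain2} holds with $\delta=1/N$ because $\mu\le\pi_{t-1}$. The drop of this chain is $\la\Phi,\nu\ra>\epsilon$, a contradiction.

Thus $G$ exists, and $\Gamma=G+\epsilon$ is concave by \eqref{eq:merge}. At a point $p$ of full support, take a supergradient $v_p$ normalized by $\la v_p,p\ra=\Gamma(p)$. Given $\|q-p\|\le1/N$ and a small $c>0$, let $Q$ equal $q$ with probability $c/(1+c)$ and $p-c(q-p)$ otherwise. Then $\E Q=p$, and \eqref{eq:split} gives
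\[
\frac c{1+c}\D(q,p)\le\E\D(Q,p)=\Gamma(p)-\E\Gamma(Q)\le\frac{2c\epsilon}{1+c}\|q-p\| .
\]
This is the required inequality at $p$. A limiting argument, given in the Appendix, extends it to the boundary of the simplex and to infinite $\Z$.
\end{proof}

\section{Properties of Learnable Games}\label{sec:properties}

Let $f$ be the observer's best action at the end of a chain. We want to show that a nearly equally good action was available at the start. This section gives an operation that removes the advantage an action gets from one signal, at almost no cost elsewhere.

Throughout the section, fix a tolerance $\theta>0$ and an integer $m$ with $\rho(m)<\theta$, so that $\Reg_m<\theta m$. We write $H$ for Shannon entropy.

\subsection{Tracking a random action}

The first lemma says that a random action can be matched by an action that changes rarely and needs little advice. It rests on a mistake bound in the sense of Littlestone \cite{Lit}, and is related to the construction of good sets in stable graphs \cite{MS,MM}.

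\begin{lemma}\label{lem:track}
Let $\Past_0\subseteq\dots\subseteq\Past_L$ be $\sigma$-fields on a finite probability space, let $g$ be a random action, and let $\beta\in(0,1)$. There are random actions $A_0,\dots,A_L$ and a random variable $C$ with $H(C)\le m\log(e+em/\beta)$ such that each $A_t$ is determined by $\Past_t$ and $C$, the sequence $(A_t)$ changes fewer than $m$ times, and
\[
\PP\big(A_t(z)>g(z)+\theta\,\big|\,\Past_t\big)\le\beta\qquad\text{for all $t$ and $z$.}
\]
\end{lemma}

\begin{proof}
Take a strategy with regret less than $\theta m$ over $m$ rounds, and let $A$ denote its current action. At each time $t=0,\dots,L$, repeat the following for as long as possible. Choose by a fixed rule an outcome $z$ for which the event $A(z)>g(z)+\theta$ has probability greater than $\beta$, given $\Past_t$ and all previous answers. Ask whether this event occurs. If it does, feed $z$ to the strategy and update $A$.

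There are fewer than $m$ positive answers in total, since otherwise the regret against $g$ would exceed $\theta m$. Each negative answer excludes a point of the probability space. Hence the repetition stops, and we let $A_t$ be the action at that moment. The stopping rule gives the probability bound.

Let $C$ list the positions of the positive answers in the sequence of all questions, padded with zeros to length $m$. From $C$ and $\Past_t$ one can replay the procedure through time $t$. Each answer is positive with conditional probability greater than $\beta$, so the expected number of questions is at most $m/\beta$. Every entry of $C$ is thus a nonnegative integer with mean at most $m/\beta$. Comparison with a geometric distribution bounds its entropy by $\log(e+em/\beta)$.
\end{proof}

\subsection{Protecting an action against one signal}

Fix a chain. A \emph{$b$-action} is a random action that is a function of $s_b,\dots,s_L$ and of a finite random seed independent of the chain. When $N$ divides $L$, we cut the steps $1,\dots,L$ into $N$ \emph{windows} $(b-L/N,\,b]$, and call $b$ the endpoint of its window.

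\begin{lemma}\label{lem:window}
Given $\eta>0$ and $M$, the following holds for all $N$ that are large enough in terms of $\eta,M,m$. Consider a $(1/N)$-chain whose length is a multiple of $N$, and a list $\G$ of at most $M$ random actions, each $g\in\G$ being a $b(g)$-action. For every endpoint $b$ and every $g$ with $b(g)\ge b$ there is a $b$-action $g^b$, with these properties.
\begin{enumerate}
\item[(i)] For every $z$, we have $\PP\big(g^b(z)>g(z)+2\theta\mid s_b\big)\le\eta/(MN)$.
\item[(ii)] There are functions $r_t(s_{t-1},s_t)\ge0$ with $\sum_t\E\|u_t\|r_t\le\eta$ such that
\[
\E\Big[\max_{g\in\HH}g^b(z)\,\Big|\,s_t=y\Big]\le\E\Big[\max_{g\in\HH}g(z)\,\Big|\,s_t=y'\Big]+2\theta+r_t(x,y)+r_t(x,y').
\]
Here $t$ is any step of the window with endpoint $b$, the pairs $(x,y)$ and $(x,y')$ are any two possible values of $(s_{t-1},s_t)$, the outcome $z$ is arbitrary, and $\HH$ is any nonempty sublist of $\{g:b(g)\ge b\}$.
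\end{enumerate}
\end{lemma}

Part (ii) says that $g^b$ does as well after one transition as $g$ does after another. The proof tracks $g$ forward in time, and then tracks the result backward in time. The second pass removes the dependence on the past, which allows the lemma to be applied to its own output. We control the advice by the chain rule for entropy, as in entropy proofs of the regularity lemma \cite{Tao}.

\begin{proof}
Let $U$ collect the seeds of the actions in $\G$. Put
\[
\beta=N^{-2},\qquad\Past_t=\sigma(s_0,\dots,s_t),\qquad\Fut_t=\sigma(U,s_t,\dots,s_L).
\]

\emph{Construction.} Apply Lemma~\ref{lem:track} to each $g$ with the fields $\Past_t$. This gives actions $A^g_t$, and we let $C$ collect all the advice. Let $A^{g,0},\dots,A^{g,m-1}$ be the successive values of $(A_t^g)$, the last repeated if necessary. Then $A^g_t=A^{g,k_g(t)}$, where $k_g(t)$ is the number of changes through time $t$.

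Next apply Lemma~\ref{lem:track} to each $A^{g,k}$ with the fields $\Fut_L\subseteq\dots\subseteq\Fut_0$. This gives actions $B^{g,k}_t$ such that
\begin{equation}\label{eq:backward}
\PP\big(B^{g,k}_t(z)>A^{g,k}(z)+\theta\,\big|\,\Fut_t\big)\le\beta .
\end{equation}
Let $C'$ collect this advice, together with the numbers $k_g(b)$ for all $g$ and all endpoints $b$. For each $g$ these numbers form a monotone sequence, which has at most $(N+1)^m$ possible values. Thus $H(C)$ and $H(C')$ are at most $c\log N$, where $c$ depends only on $M$ and $m$.

The action $B^g_b:=B_b^{g,k_g(b)}$ is determined by $\Fut_b$ and $C'$. For each endpoint $b$, use a fresh seed to draw the vector $(g^b)_g$ from the conditional law of $(B^g_b)_g$ given $\Fut_b$. Each $g^b$ is then a $b$-action.

\emph{Proof of (i).} Since $g$ is $\Fut_b$-measurable, $(s_b,g,g^b)$ has the same law as $(s_b,g,B^g_b)$. Given $s_b$, the inequalities $B^g_b(z)\le A^g_b(z)+\theta\le g(z)+2\theta$ fail with probability at most $(m+1)\beta$, by a union bound over $k$ in \eqref{eq:backward}. This is at most $\eta/(MN)$ for large $N$.

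\emph{Proof of (ii).} For a window $(a,b]$, let $\chi_b$ indicate that one of the sequences $(A^g_t)$ or $(B^{g,k}_t)$ is not constant on $[a,b]$. Let $d_b$ be the total variation distance between the conditional laws of $C'$ given $\Fut_a$ and given $\Fut_b$. Let $e_t$ be the distance between the conditional laws of $C$ given $\Past_t$ and given $\Past_{t-1}$. Counting changes, and using Pinsker's inequality with the chain rule, we have
\begin{equation}\label{eq:budgets}
\sum_b\chi_b\le2Mm^2,\qquad\sum_b\E d_b^2\le c\log N,\qquad\sum_t\E e_t^2\le c\log N .
\end{equation}
For $t\in(a,b]$, write $\E_t$ for expectation given $(s_{t-1},s_t)$, and define
\[
r_t=\E_t[Mm\beta+\chi_b+d_b+e_t].
\]
Fix $\HH$ and $z$, and let $X=\max_{g\in\HH}A^g_{t-1}(z)$. We make three comparisons.

First, given $\Fut_a$, the laws of $(g^b)_g$ and $(B^g_b)_g$ are within distance $d_b$. If $\chi_b=0$, then $B^g_b=B^{g,k}_{t-1}$ and $A^g_{t-1}=A^{g,k}$ for $k=k_g(b)$. The pair $(s_{t-1},s_t)$ is measurable for $\Fut_{t-1}\subseteq\Fut_a$. Hence \eqref{eq:backward}, at time $t-1$, gives
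\[
\E_t\max_{g\in\HH}g^b(z)\le\E_t\Big[\max_{g\in\HH}B^g_b(z)+d_b\Big]\le\E_t[X+\theta+Mm\beta+\chi_b+d_b].
\]
Second, if $\chi_b=0$ then $A^g_{t-1}=A^g_t$. The forward guarantee at time $t$ gives
\[
\E_tX\le\E_t\Big[\max_{g\in\HH}g(z)+\theta+M\beta+\chi_b\Big].
\]
Third, $X\in[0,1]$ is determined by $\Past_{t-1}$ and $C$, so $|\E[X\mid\Past_t]-\E[X\mid\Past_{t-1}]|\le e_t$. By the Markov property, $\E_t\E[X\mid\Past_{t-1}]=\E[X\mid s_{t-1}]$. Therefore
\[
\big|\E_tX-\E[X\mid s_{t-1}]\big|\le\E_te_t .
\]
For a function of $b$-actions, $\E_t$ equals expectation given $s_t$ alone. The three comparisons thus yield
\[
\E\Big[\max_{g\in\HH}g^b(z)\,\Big|\,s_t\Big]-\theta-r_t\ \le\ \E[X\mid s_{t-1}]\ \le\ \E\Big[\max_{g\in\HH}g(z)\,\Big|\,s_t\Big]+\theta+r_t .
\]
The middle term depends only on $s_{t-1}$. Using the left inequality at $(x,y)$ and the right one at $(x,y')$ gives the inequality in (ii).

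It remains to bound the errors. Let $W_b=\sum_{t\in(a,b]}\|u_t\|$. By \eqref{eq:chain2}, $\sum_t\E\|u_t\|\le1$ and $\sum_t\E\|u_t\|^2\le1/N$. Expanding the square and using the Markov property also gives $\E W_b^2\le3/N^2$. By \eqref{eq:budgets} and the Cauchy--Schwarz inequality,
\[
\sum_t\E\|u_t\|r_t\le\frac{Mm}{N^2}+\sqrt{\frac3N}\Big(\sqrt{2Mm^2}+\sqrt{c\log N}\Big)+\sqrt{\frac{c\log N}N},
\]
which is at most $\eta$ for large $N$.
\end{proof}

\section{Upper Bounds on the Drop}\label{sec:upper}

\subsection{Following the hidden outcome}

We now construct the hidden outcome explicitly. In the \emph{tagged process}, $s^*_0$ has the law of $s_0$, and $Z$ is drawn from $p_0(s^*_0)$. At step $t$, from the state $s^*_{t-1}=x$, a \emph{proposal} $y$ is drawn from the transition law of the chain. It is rejected with probability
\[
u_t^-(x,y)(Z)\big/p_{t-1}(x)(Z),
\]
where $u^\pm$ are the positive and negative parts of $u$. If it is accepted, then $s^*_t=y$. Otherwise the process \emph{jumps}, and $s^*_t=y'$ is drawn with probability proportional to $\PP(s_t=y'\mid s_{t-1}=x)\,u_t^+(x,y')(Z)$.

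Since $\E[u_t^+\mid s_{t-1}]=\E[u_t^-\mid s_{t-1}]$, the net effect is to multiply the probability of the transition $(x,y)$ by $(p_{t-1}+u_t)(Z)/p_{t-1}(Z)$. Induction using \eqref{eq:chain1} gives
\begin{equation}\label{eq:tagged}
\PP(s^*_t=y,\ Z=z)=\PP(s_t=y)\,p_t(y)(z).
\end{equation}
It follows that a jump at step $t$ from $x$ with proposal $y$ has probability $\frac12\PP(s_{t-1}=x,s_t=y)\|u_t(x,y)\|$. A jump from $x$ that lands at $y$ has the same probability. In particular, the expected number of jumps is at most $1/2$, and for any functions $r_t$,
\begin{equation}\label{eq:cost}
\E\sum_{\text{jumps}}\big(r_t(x,y)+r_t(x,y')\big)=\sum_t\E\|u_t\|r_t ,
\end{equation}
where $t,x,y,y'$ are the time, origin, proposal and landing state of the jump.

\subsection{A single burst of jumps}

The hidden outcome influences the observer only through the jumps. We draw $n$ outcomes from $p_0$ and use Lemma~\ref{lem:window} to protect the final action against the jumps of each. This gives one action that is good for the whole sample, which forces $\Phi(p_0)$ to be small.

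\begin{lemma}\label{lem:burst}
For every $\gamma>0$ and integer $h\ge1$ there is $N=N(\gamma,h)$, depending otherwise only on $\rho$, with the following property. Every $(1/N)$-chain whose length is a multiple of $N$ has drop at most $\gamma+\PP(E)$, where $E$ is the event that the tagged process jumps more than $h$ times, or jumps in at least two of the $N$ windows.
\end{lemma}

\begin{proof}
Choose $n$ with $\rho(n)\le\gamma/2$, and set
\[
K=nh,\qquad\theta=\eta=\frac\gamma{18K},\qquad\kappa=K(2\theta+\eta)=\frac\gamma6 .
\]

\emph{A hierarchy of actions.} Let $f=f(s_L)$ be an action attaining $\Phi(p_L)$. Start from $\G_0=\{f\}$, with $b(f)=L$ and $M_0=N_0=1$. For each level $j=1,\dots,K$, choose a multiple $N_j$ of $N_{j-1}$ that is large enough for Lemma~\ref{lem:window} with $M=M_{j-1}$, and put $M_j=M_{j-1}(N_j+1)$. These numbers do not depend on the chain, and we take $N=N_K$.

Apply Lemma~\ref{lem:window} to $\G_{j-1}$ with $N_j$ windows. Let $\G_j$ consist of $\G_{j-1}$ and all the new actions $g^b$, with $b(g^b)=b$. Let $r_t$ be the sum of the error functions of all levels, so that $\sum_t\E\|u_t\|r_t\le K\eta$.

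For $g\in\G_{j-1}$ with $b(g)\ge t$, write $O^t_jg=g^b$, where $b$ is the endpoint of the level-$j$ window containing step $t$. This is defined, because the windows are nested and so $b(g)\ge b$. For integers $\lambda,d\ge0$ with $\lambda+d\le K$, put
\[
V^{\lambda,d}_t(z)=\max\Big\{\big(O^t_{\lambda+d}\cdots O^t_{\lambda+1}g\big)(z):g\in\G_\lambda,\ b(g)\ge t\Big\},\qquad
\varphi^{\lambda,d}_t(y,z)=\E\big[V^{\lambda,d}_t(z)\,\big|\,s_t=y\big].
\]
The variable $V_t^{\lambda,d}$ depends on $t$ only through its window at the finest level $K$. For $d\ge1$, part (ii) of Lemma~\ref{lem:window} at level $\lambda+d$ gives
\begin{equation}\label{eq:step}
\varphi^{\lambda,d}_t(y,z)\le\varphi^{\lambda,d-1}_t(y',z)+2\theta+r_t(x,y)+r_t(x,y').
\end{equation}
By part (i), the Markov property and a union bound, for every $z$ and $t\ge0$,
\begin{equation}\label{eq:safe}
\PP\big(g^b(z)\le g(z)+2\theta\text{ for all $g^b$, at all levels, with }b\ge t\ \big|\ s_t\big)\ge1-K\eta .
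\end{equation}
An action $g\in\G_K$ with $b(g)\ge t$ is obtained from $f$ by at most $K$ such operations. Hence
\begin{equation}\label{eq:end}
\varphi^{\lambda,d}_t(y,z)\le\E[f(z)\mid s_t=y]+\kappa .
\end{equation}

\emph{One action for a sample.} Run the chain $(s_t)$ once. Given $s_0$, draw $Z_1,\dots,Z_n$ i.i.d.\ from $p_0$, independently of the path and the seeds. For each $i$, run a tagged process with outcome $Z_i$ and its own rejection coins. It uses the states $s_t$ as proposals until its first jump, at time $\tau_i$, and it uses fresh randomness for its landing state and all later moves. If it never jumps, $\tau_i=\infty$.

Rank the indices with $\tau_i<\infty$ by increasing $\tau_i$, breaking ties by index, and put $\lambda_i=h(n-\mathrm{rank}(i))$. Start with $f$ and go through these indices in order of decreasing rank. For index $i$, apply
\[
O^{\tau_i}_{\lambda_i+h}\cdots O^{\tau_i}_{\lambda_i+1}.
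\]
The times do not increase in this order. So when $i$ is reached, the current action $g$ lies in $\G_{\lambda_i}$ and has $b(g)\ge\tau_i$, and the operation is defined. Call the final action $F$.

Just after index $i$ is processed, the current action has loss at most $V^{\lambda_i,h}_{\tau_i}(Z_i)$ on $Z_i$. By \eqref{eq:safe} with $t=0$, the remaining operations add at most $\kappa$ in expectation. If $\tau_i=\infty$, the same bound compares $F$ with $f$. The event $\{\tau_i=t\}$, and the value of $\lambda_i$ on it, are determined by the sample, the states $s_0,\dots,s_t$, and the coins through time $t$. The Markov property therefore gives
\begin{equation}\label{eq:sample}
\E F(Z_i)\le\E\big[f(Z_i);\,\tau_i=\infty\big]+\E\big[\varphi^{\lambda_i,h}_{\tau_i}(s_{\tau_i},Z_i);\,\tau_i<\infty\big]+\kappa .
\end{equation}

\emph{Spending one level on each jump.} Fix $i$ and drop it from the notation. On $\{\tau<\infty\}$, let $b$ be the endpoint of the finest window containing $\tau$. Let $J_t$ count the jumps of this tagged process through time $t$. For $\tau\le t\le b$, put
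\[
Y_t=\begin{cases}\varphi^{\lambda,\,h-J_t}_t(s^*_t,Z)&\text{if }J_t\le h,\\ 1&\text{otherwise.}\end{cases}
\]
Charge $2\theta+r_t(x,y)+r_t(x,y')$ to each of the first $h$ jumps. By \eqref{eq:cost}, the expected total charge is at most $2h\theta+K\eta\le\kappa$.

By \eqref{eq:step}, $\varphi^{\lambda,h}_\tau(s_\tau,Z)$ is at most $Y_\tau$ plus the charge at $\tau$. Now let $\tau<t\le b$ and $J_{t-1}\le h$. By the Markov property, $Y_{t-1}$ is the conditional mean of $\varphi^{\lambda,h-J_{t-1}}_t(y,Z)$ over the proposal $y$. This quantity equals $Y_t$ if the proposal is accepted. If it is rejected, the quantity is at most $Y_t$ plus the charge at $t$, either by \eqref{eq:step} or because $Y_t=1$. If $J_{t-1}>h$, then $Y_t=Y_{t-1}$. Summing over $t$,
\[
\E\big[\varphi^{\lambda,h}_\tau(s_\tau,Z);\,\tau<\infty\big]\le\E[Y_b;\,\tau<\infty]+\kappa .
\]

Let $f^*=f(s^*_L)$ be the action chosen at the end of the tagged process. After time $b$, this process follows the transition law of the chain until it next jumps. So on $\{J_b\le h\}$, inequality \eqref{eq:end} bounds $Y_b$ by $\kappa$ plus the conditional mean of $f^*(Z)+\one\{\text{a jump occurs after }b\}$. Both a later jump and the event $\{J_b>h\}$ imply $E$. Thus
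\[
\E[Y_b;\,\tau<\infty]\le\E[f^*(Z);\,\tau<\infty]+\PP(E)+\kappa .
\]
On $\{\tau=\infty\}$ we have $f=f^*$, and \eqref{eq:tagged} gives $\E f^*(Z)=\E\Phi(p_L)$. Substituting in \eqref{eq:sample},
\[
\E F(Z_i)\le\E\Phi(p_L)+\PP(E)+3\kappa\qquad\text{for every }i.
\]

\emph{Conclusion.} Against i.i.d.\ outcomes from $p$, every strategy has expected loss at least $\Phi(p)$ per round. Hence $n\Phi(p)\le\Reg_n+\E\min_{g\in\F}\sum_ig(Z_i)$. Applying this conditionally on $s_0$ and taking $g=F$, we obtain
\[
\E\Phi(p_0)\le\rho(n)+\frac1n\sum_{i=1}^n\E F(Z_i)\le\E\Phi(p_L)+\PP(E)+\gamma .\qedhere
\]
\end{proof}

\subsection{General chains}

Since the expected number of jumps is bounded, we can find a pair of time scales at which they nearly always come in isolated bursts.

\begin{proof}[{\bf Proof of Theorem~\ref{thm:drop}}]
Let $h=\lceil2/\epsilon\rceil$. Define $k_0=1$ and $k_{i+1}=k_i\,N(\epsilon/(2k_i),h)$, and take $N=k_h$. Given a chain, cut its steps into $k_i$ equal windows, and let $c_i$ be the expected number of these in which the tagged process jumps. The partitions are nested, so $0\le c_0\le\dots\le c_h\le1/2$. Choose $i<h$ with $c_{i+1}-c_i\le1/(2h)$.

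Each of the $k_i$ pieces is itself a $(1/N)$-chain, whose length is a multiple of $k_{i+1}/k_i$. By \eqref{eq:tagged}, its tagged process has the law of the corresponding piece of the original tagged process. Apply Lemma~\ref{lem:burst} to every piece. The expected number of pieces with more than $h$ jumps is at most $1/(2h)$. The expected number with jumps in two of their smaller windows is at most $c_{i+1}-c_i$. The drops of the pieces add up, so the total drop is at most $\epsilon/2+1/h\le\epsilon$.
\end{proof}

\section{Lower Bounds for a Prescribed Modulus}\label{sec:lower}

One might hope that every learnable $\Phi$ is a uniform limit of the $\alpha$-flat functionals of \cite{AABR}. The case $\omega(x)=x^2$ of the next theorem shows that this is false.

\begin{theorem}\label{thm:lower}
Let $\omega\ge0$ satisfy $\omega(x)/x\to0$ as $x\to0$. There is a learnable game with the following property. If $\Gamma$ arises from a proper scoring rule with $\D(q,p)\le C\omega(\|q-p\|)$ for some constant $C$ and all $p,q$, then $\sup_p|\Gamma(p)-\Phi(p)|\ge1/4$.
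\end{theorem}

\begin{proof}
For each $J\ge1$ choose an integer $k=k_J$ so that $Jk\,\omega(1/k)\to0$ as $J\to\infty$. We define a finite game for each $J$. A \emph{node} is a sequence $w=(w_1,\dots,w_j)$ of maps $w_i:\{1,\dots,k\}\to\{0,1\}$, of length $0\le|w|\le J$. Write $w_{<i}=(w_1,\dots,w_{i-1})$. Two nodes are comparable if one is a prefix of the other. A \emph{name} $\nu$ assigns an element of $\{1,\dots,k\}$ to every node.

An outcome is a pair $(\nu,y)$, where $\nu$ is a name and $y\in\{0,1\}^J$. A pure action is a triple $(w,\nu_0,c)$ consisting of a node, a name and a vector $c\in\{0,1\}^J$. It \emph{accepts} $\nu$ if $\nu$ and $\nu_0$ differ only at nodes comparable with $w$. In that case it predicts $y_j$ by $w_j(\nu(w_{<j}))$ for $j\le|w|$ and by $c_j$ for $j>|w|$, and its loss is the fraction of wrong predictions. Otherwise its loss is $1$.

Let $\Z$ be the disjoint union of these outcome sets, and let each action have loss $1$ on the outcomes of the other games. Let $\F$ be the closed convex hull of the pure actions in $[0,1]^\Z$. This game is learnable, because two accepted names that differ at a deep node reveal a long prefix of $w$. The details are in the Appendix.

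Fix $J$. For a node $w$ of length $j$ and a name $\nu$, define a distribution $P(w,\nu)$ on outcomes $(\nu',y)$ as follows. Obtain $\nu'$ from $\nu$ by redrawing uniformly its values at the proper prefixes of $w$. Put $y_i=w_i(\nu'(w_{<i}))$ for $i\le j$, and let the other bits be independent and fair. Let $P_j$ be $P(w,\nu)$ for independent uniform choices of $\nu$ and of $w$ with $|w|=j$. Under $P_0$ the name is fixed and all bits are fair, so $\Phi(P_0)=1/2$. On the other hand, $\Phi(P_J)=0$.

For $j<J$, let $\bar P$ be the average of $P(w,\nu)$ over the $k$ values of $\nu(w)$. By concavity, $\E\Gamma(\bar P)\ge\E\Gamma(P_j)$. We obtain $P_{j+1}$ from $\bar P$ in $k$ steps. Step $a$ draws the fair bit $w_{j+1}(a)$ and sets $y_{j+1}$ to this bit on the event $\{\nu'(w)=a\}$. Each step changes the distribution by a vector with mean zero and norm $1/k$, so it lowers the mean of $\Gamma$ by at most $C\omega(1/k)$. Summing over all $Jk$ steps,
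\[
\tfrac12-2\sup_p|\Gamma(p)-\Phi(p)|\le\E\Gamma(P_0)-\E\Gamma(P_J)\le CJk\,\omega(1/k).
\]
The right side tends to zero as $J\to\infty$.
\end{proof}

Two questions remain. We do not know whether each learnable game has uniformly smooth concave approximations with a modulus that depends on the game. Nor do we know whether $\delta$ in Theorem~\ref{thm:main} can be polynomial in $\epsilon$ when $\rho$ decays polynomially.

\begin{thebibliography}{99}\small

\bibitem{AABR} J.~Abernethy, A.~Agarwal, P.~L. Bartlett, and A.~Rakhlin. A stochastic view of optimal regret through minimax duality. In \emph{COLT}, 2009. arXiv:0903.5328.

\bibitem{ALST} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.

\bibitem{CBL} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{Enflo} P.~Enflo. Banach spaces which can be given an equivalent uniformly convex norm. \emph{Israel J. Math.}, 13, 1972.

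\bibitem{FRS} D.~J. Foster, A.~Rakhlin, and K.~Sridharan. Online learning: sufficient statistics and the Burkholder method. In \emph{COLT}, 2018.

\bibitem{GSJ} K.~Gatmiry, J.~Schneider, and S.~Jegelka. Computing optimal regularizers for online linear optimization. arXiv:2410.17336, 2024.

\bibitem{GR} T.~Gneiting and A.~E. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{J. Amer. Statist. Assoc.}, 102, 2007.

\bibitem{Lit} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2, 1988.

\bibitem{MM} M.~Malliaris and S.~Moran. The unstable formula theorem revisited via algorithms. arXiv:2212.05050, 2022.

\bibitem{MS} M.~Malliaris and S.~Shelah. Regularity lemmas for stable graphs. \emph{Trans. Amer. Math. Soc.}, 366, 2014.

\bibitem{Pisier} G.~Pisier. Martingales with values in uniformly convex spaces. \emph{Israel J. Math.}, 20, 1975.

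\bibitem{RSS} A.~Rakhlin, O.~Shamir, and K.~Sridharan. Relax and randomize: from value to algorithms. In \emph{NIPS}, 2012.

\bibitem{RST} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{J. Mach. Learn. Res.}, 16, 2015.

\bibitem{RamST} V.~Raman, U.~Subedi, and A.~Tewari. A combinatorial characterization of supervised online learnability. arXiv:2307.03816, 2023.

\bibitem{RB} S.~Ross and J.~A. Bagnell. Stability conditions for online learnability. arXiv:1108.3154, 2011.

\bibitem{SJT} A.~Saha, P.~Jain, and A.~Tewari. The interplay between stability and regret in online learning. arXiv:1211.6158, 2012.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{SST} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NIPS}, 2011. arXiv:1107.4080.

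\bibitem{ST} K.~Sridharan and A.~Tewari. Convex games in Banach spaces. In \emph{COLT}, 2010.

\bibitem{Tao} T.~Tao. Szemer\'edi's regularity lemma revisited. \emph{Contrib. Discrete Math.}, 1, 2006.

\bibitem{Zin} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In \emph{ICML}, 2003.

\end{thebibliography}

\section*{Appendix}

\begin{proof}[End of the proof of Lemma~\ref{lem:duality}]
Let $\Z$ be arbitrary. A chain supported on a finite set $Y\subseteq\Z$ is also a chain for the whole game. The argument in the text therefore gives a function $v^Y_p$ for every $p$ whose support is exactly $Y$. The derivation of \eqref{eq:bounded} uses flatness only at $p$, so $0\le v^Y_p\le6N$.

For $p$ supported in $Y$ and $\xi\in(0,1)$, let $p^\xi=(1-\xi)p+\xi\,\mathrm{Unif}(Y)$ and $w_p=v^Y_{p^\xi}$, extended by zero outside $Y$. For other $p$, let $w_p=0$. If $p$ and $q$ are supported in $Y$, then
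\[
\Phi(p^\xi)\le\la w_p,p^\xi\ra\le\Phi(p^\xi)+2\epsilon,\qquad\la w_p-w_q,q^\xi\ra\ge0,
\]
and the last expression is at most $2\epsilon\|q-p\|$ when $\|q-p\|\le1/N$. Replacing $p^\xi,q^\xi$ by $p,q$ changes each term by $O(N\xi)$.

Let $Y$ increase and $\xi$ decrease to zero. By the compactness of $[0,6N]^{\Probs\times\Z}$, a subnet of the families $(w_p)$ converges pointwise to a family $(v_p)$. Since $p$ and $q$ have finite support, all the inequalities pass to the limit. Thus $(v_p)$ is a proper scoring rule, and $p\mapsto\la v_p,p\ra$ is the required functional.
\end{proof}

\begin{proof}[Learnability of the game in Theorem~\ref{thm:lower}]
Fix an integer $m\ge1$, a sequence of $T$ outcomes, and a pure comparator $(w,\nu_0,c)$ from game $J$. It suffices to consider pure comparators, since the loss is linear and continuous on $\F$. On rounds that it does not accept, the comparator has the largest possible loss, so we need only match it on accepted rounds.

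Let $t_0$ be the first accepted round, and let $\nu_1$ be its name. Every accepted name differs from $\nu_1$ only at nodes comparable with $w$. Let $c'$ be the comparator's vector of predictions for $\nu_1$. For any prefix $w'$ of $w$, the action $(w',\nu_1,c')$ accepts every name $\nu$ that the comparator accepts. Its $j$th prediction can differ from the comparator's only if
\begin{equation}\label{eq:differ}
|w'|<j\le|w|\quad\text{and}\quad\nu(w_{<j})\ne\nu_1(w_{<j}).
\end{equation}

Suppose $J>m$, and put $s=\lceil J/m\rceil\le2J/m$. For $1\le i\le m$ with $is\le|w|$, let $t_i$ be the first accepted round whose name differs from $\nu_1$ at a node of length at least $is$. Any such node begins with the first $is$ entries of $w$. Times that are not defined are set to $\infty$. An expert who is told $t_0,\dots,t_m$ can therefore use the longest prefix $w'$ revealed so far, starting from the empty one. On accepted rounds other than the $t_i$, condition \eqref{eq:differ} forces $|w'|<j\le|w'|+s$. With the vector $c'$, this expert loses at most $m+1+2T/m$ more than the comparator. If $J\le m$, we instead tell the expert $t_0$ and $w$, and the number of possible $w$ is bounded in terms of $m$.

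This gives $O_m(T^{m+1})$ experts, each of which plays arbitrarily when its advice is not meaningful. An expert does not know $c'$, but it can draw its bits independently with means $x\in[0,1]^J$. Its expected loss in each round is affine in $x$, with coefficients of size at most $1/J$. Projected gradient descent \cite{Zin} in each coordinate competes with every fixed $c'$ at a total cost of $O(\sqrt T)$. Exponential weights over $n$ experts has regret at most $\sqrt{(T/2)\log n}$ \cite[Theorem 2.2]{CBL}. Altogether,
\[
\Reg_T\le2T/m+O_m\big(\sqrt{T\log T}\big).
\]
Since $m$ is arbitrary, $\Reg_T/T\to0$.
\end{proof}

\end{document}
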